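\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\dd}{\mathop{}\!\mathrm d}
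\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dens}{\operatorname{dens}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\T}{\mathsf T}
\newcommand{\eps}{\varepsilon}

\title{Incomparable Experiment Menus: Adaptive Minimax Risk\\ and a Covering--Quantization Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the cost of restricting an adaptive experimenter to $k$ preinstalled experiments when none of them dominates the others. For Blackwell-ordered menus, Song (2026) proved that the excess minimax risk $F_{n,k}$ is equivalent to the worst-case inverse-information loss $A_k$. We show that this law breaks down at a sharp threshold when the best experiment depends on the unknown parameter. Suppose the best experiments fill a set of dimension $r$, and the menu cost dominates the oracle's own second-order terms. Under standardized quadratic loss,
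\[
 k^{2/r}F_{n,k}\longrightarrow\cC(\alpha)
 \qquad\text{if}\quad k^{4/r}/n\to\alpha\in[0,\infty].
\]
Here $\cC(0)$ is a sphere-covering constant, $\cC(\infty)$ is a quantization constant, and the intermediate values come from a periodic Schr\"odinger problem. The law $F_{n,k}\sim A_k$ holds if and only if $k=o(n^{r/4})$. Far above the threshold, $F_{n,k}/A_k$ tends to $1/3$ for logistic item banks and qubit phase measurements, where the whole crossover is explicit, and to $5/12$ for planar sensors. The proof rests on a spectral formula for the adaptive minimax risk that is uniform over menus and allows vector parameters and mixed allocations.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We ask how much accuracy is lost when an adaptive experimenter may use only $k$ experiments, all fixed in advance. Item banks, dose grids and libraries of measurement settings are built under this restriction. First-order theory suggests evaluating the loss of Fisher information in the worst case and choosing the menu that makes it smallest. That is a covering problem. We show that this answer is correct only up to a definite menu size. Beyond that size the minimax loss is strictly smaller, and it is eventually governed by a quantization problem. We find the threshold and the exact constant below it, at it and above it.

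We use the framework of \citet{Song2026}. A menu $V$ of at most $k$ actions is taken from a space $\cA$. A context $q$ is then revealed, and $n$ observations are routed adaptively within $V$. The $n$-scaled minimax risk over a ball of radius $H/\sqrt n$ is compared with that of an oracle who may use all of $\cA$. The worst-context difference, minimized over menus, is $F_{n,k}(H)$. The same quantity computed from inverse Fisher information alone is $A_k$. For a scalar parameter and a Blackwell chain of experiments, Song gives conditions under which
\begin{equation}
 F_{n,k_n}(H_n)=A_{k_n}\{1+o(1)\}
 \label{eq:song}
\end{equation}
for every $k_n\to\infty$ and sufficiently slow $H_n\to\infty$. In that setting adaptation is useless, because one installed experiment dominates the rest in the sense of \citet{Blackwell1953}. The paper leaves open incomparable experiments, vector parameters with mixed allocations, larger radii, and sharp constants for general oracle images.

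Incomparability is the usual situation in nonlinear design, where the locally optimal experiment depends on the parameter \citep{Chernoff1953}. Adaptive procedures that track it are first-order efficient \citep{ChaudhuriMykland1993,GillMassar2000,ChangYing2009,LiZhao2025}, and \citet{KimAhnMin2025} study their error exponents. A logarithmic cumulative cost of tracking appears in \citet{LaiRobbins1979}. These results concern a fixed action set, and they do not resolve a menu cost that tends to zero.

Our statistical argument builds on second-order minimax theory. The link between minimax risk and principal eigenvalues, and the correction of an estimator by the logarithmic gradient of a ground state, are due to \citet{Levit1981,Levit1983} and \citet{Bickel1981}. \citet{Tsang2020} writes the lower bounds of \citet{GillLevit1995} as Schr\"odinger energies with the Fisher information as potential, without addressing attainability. \citet{Sudijono2026} carry out Levit's program for randomized experiments. These works treat a fixed model. Here the information depends on an adaptive policy, and the potential has kinks and oscillates on a scale that shrinks with $n$, possibly almost as fast as $n^{-1/2}$.

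The two limiting geometries are classical. For covering see \citet{Kershner1939} and \citet{Gruber1998}, and for quantization see \citet{FejesToth1972}, \citet{Zador1982} and \citet{GrafLuschgy2000}. Our passage from a periodic cell problem to a density of menu points follows the method used for optimal location problems by \citet{Bouchitte2002} and \citet{Buttazzo2006}.

The first step replaces the Blackwell reduction. Let $U_V(\theta)$ be the relative loss of precision at $\theta$ under the best allocation on $V$. Theorem~\ref{thm:spectral} shows that the adaptive minimax risk of $V$ is one plus the largest Dirichlet eigenvalue of
\[
 \frac4n\,\dv(\Gamma\nabla\,\cdot\,)+U_V ,
\]
where the matrix field $\Gamma$ does not depend on $V$. The error is $o(\max U_V+H^{-2})+O(n^{-1}\log n)$, uniformly over menus that contain a fixed finite pilot set. The parameter may be a vector, and optimal allocations may be mixed and nonunique.

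The second step optimizes the eigenvalue over menus. Suppose that there is a single best action, that it moves with $\theta$, and that it sweeps out a set of dimension $r$. Our main result, Theorem~\ref{thm:main}, gives the limit of $k^{2/r}F_{n,k}$ as a function of $\lim k^{4/r}/n$. It shows that \eqref{eq:song} holds exactly when $k=o(n^{r/4})$. The threshold has a simple informal explanation. For a menu of mesh $\eps=k^{-1/r}$, the variance of an efficient estimator oscillates in $\theta$ with relative amplitude $\eps^2$. A bias of order $\eps^3$ levels the oscillation, at a cost $n\eps^6$ in scaled risk. This is worthwhile when $n\eps^4$ is small, and the maximum of $U_V$ is then replaced by its local average.

Song's equatorial qubit menus show the contrast. When the radius of the state is unknown, the experiments are ordered and $F_{n,k}/A_k\to1$. When its phase is unknown, $A_k$ is still proportional to $\tan^2\{\pi/(2k)\}$, but on large neighborhoods the ratio falls from $1$ to $1/3$ as $k$ passes $n^{1/4}$.

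The sharp law requires $k^{-2/r}\gg H^{-2}+n^{-1}\log n$. This range includes fixed parameter sets and both sides of the threshold. It is disjoint from the slow radii of Song's joint law, so neither theorem contains the other. The transition is proved for a single best action. For mixed allocations we obtain the spectral formula and the law below the threshold.

Section~\ref{sec:setup} sets up the problem, and Section~\ref{sec:spectral} proves the spectral formula. Section~\ref{sec:joint} proves the joint law. Section~\ref{sec:models} computes the constants in examples, and Section~\ref{sec:discussion} lists what remains open. Two technical lemmas are proved in the appendices.

\section{The unordered menu experiment}
\label{sec:setup}

Write $\Theta_\rho=\{\theta\in\R^d:|\theta|\le\rho\}$ and fix $0<\rho_0<\rho_1$. The contexts $\cQ$ and the actions $\cA$ form compact metric spaces. In context $q$, action $a$ yields an observation with density $p_{\theta,q,a}$ relative to a fixed $\sigma$-finite measure. Its Fisher information matrix is $I(q,\theta,a)$. We write $|x|_W^2=x^\T Wx$, and we often suppress $q$. Constants $c,C>0$ depend only on the model unless a subscript says otherwise.

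\begin{assumption}[Regularity]
\label{ass:reg}
The following hold for parameters in $\Theta_{\rho_1}$.
\begin{enumerate}
\item The densities are positive, jointly measurable and $C^3$ in $\theta$, and
\[
 \sup_{q,a}\int\sup_t\bigl(1+|\nabla\log p_{t,q,a}|\bigr)^6\,
 \sup_\theta\max_{0\le j\le3}|\nabla^jp_{\theta,q,a}|<\infty .
\]
\item The matrix $I$ and its first two $\theta$-derivatives are jointly continuous.
\item For each $\eps>0$ there is a finite $V_0\subset\cA$ such that $\max_{a\in V_0}\|p_{\theta,q,a}-p_{\theta',q,a}\|_1$ is bounded away from zero over $q\in\cQ$ and $|\theta-\theta'|\ge\eps$.
\end{enumerate}
\end{assumption}

We use the third condition for one value $\eps_0$, specified in Appendix~\ref{app:tracking}. From now on $V_0$ is the corresponding pilot set and $k_0=|V_0|$. An allocation is a probability measure $\xi$ on $\cA$. Its information is $M(q,\theta,\xi)=\int I(q,\theta,a)\,\xi(\dd a)$.

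\begin{assumption}[Standardized loss]
\label{ass:loss}
There are positive definite matrices $W(q,\theta)$ and $\Sigma(q,\theta)$, jointly continuous on $\cQ\times\Theta_{\rho_1}$ together with two $\theta$-derivatives, such that
\[
 \min_\xi\tr\{W(q,\theta)M(q,\theta,\xi)^{-1}\}=1
\]
and the minimum is attained with $M^{-1}=\Sigma$. The trace is $+\infty$ when $M$ is singular.
\end{assumption}

Thus error is measured in units of the best attainable precision, as in standardized optimal design \citep{BraessDette2007}. Any positive definite weight matrix can be normalized in this way, so the assumption on the model is one of smoothness. For $d=1$ it means $W=\Sigma^{-1}=\max_aI$.

A policy on $V\subseteq\cA$ draws each action $A_i\in V$ from a parameter-free kernel given $q$ and the past, and then observes $Y_i\sim p_{\theta,q,A_i}$. For $0<H\le\rho_0\sqrt n$, define
\begin{align*}
 \cR_{n,H}(V,q)&=\inf_{\Pi,T}\ \sup_{|\theta|\le H/\sqrt n}
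   n\,\E^\Pi_{\theta,q}|T-\theta|^2_{W(q,\theta)},\\
 F_{n,k}(H)&=\inf_{1\le|V|\le k}\ \sup_{q\in\cQ}
   \{\cR_{n,H}(V,q)-\cR_{n,H}(\cA,q)\},
\end{align*}
where $\Pi$ ranges over policies on $V$ and $T$ over estimators. The oracle is adaptive but does not know $\theta$. The first-order counterparts are
\[
 D(q,\theta,\xi)=\tr(WM^{-1})-1,\qquad
 U_V(q,\theta)=\min_{\xi(V)=1}D(q,\theta,\xi),
\]
and
\[
 A_k(\rho)=\inf_{1\le|V|\le k}\ \sup_{\cQ\times\Theta_\rho}U_V .
\]
For $d=1$, $A_k(0)$ is the frontier of \citet{Song2026} for this loss.

For symmetric matrices $M$ and $N$, put $g_\theta(M,N)=2\tr(WN)-\tr(NWNM)$. This function is affine in $M$, and it is concave in $N$ when $M\succeq0$. For $M\succ0$,
\begin{equation}
 \tr(WM^{-1})=g_\theta(M,N)+\tr\{W(M^{-1}-N)M(M^{-1}-N)\}.
 \label{eq:dual}
\end{equation}
Finally, set
\[
 \Gamma=\Sigma W\Sigma,\qquad
 \psi(\theta,a)=g_\theta\{I(\theta,a),\Sigma\}-1=1-\tr\{\Gamma I(\theta,a)\}.
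\]

\begin{lemma}[Stability of allocations]
\label{lem:design}
Let $V$ be finite. The following hold on the ball of radius $(\rho_0+\rho_1)/2$.
\begin{enumerate}
\item We have $\psi\ge0$. Where $U_V<\infty$, all optimal allocations on $V$ have the same inverse information $N_V(\theta)$, which is continuous in $\theta$. Moreover $g_\theta\{I(\theta,a),N_V\}\ge1+U_V(\theta)$ for $a\in V$.
\item We have $D(\theta,\xi)\ge\int\psi\dd\xi$. If $D(\theta,\xi)\le1$, then $M\succeq c\,\Id$ and $|M^{-1}-\Sigma|\le C\sqrt D$.
\item The functions $\sqrt\psi$, $\sqrt{D\wedge1}$ and $\sqrt{U_V\wedge1}$ are $C$-Lipschitz in $\theta$, uniformly in $q,a,\xi$ and $V$.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $M\mapsto\tr(WM^{-1})$ is strictly convex. This gives uniqueness of $N_V$, and compactness then gives continuity. At a minimizer, the derivative toward a point mass at $a$ is nonnegative, so $\tr\{N_VWN_VI(\theta,a)\}\le\tr(WN_V)$. This is the usual equivalence inequality \citep{Pukelsheim2006}, and it proves the bound on $g_\theta$. The same argument on $\cA$ gives $\psi\ge0$. The second part follows from $W\succeq c\,\Id$ and \eqref{eq:dual} with $N=\Sigma$.

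If $f\ge0$ is bounded with bounded Hessian on a ball of fixed radius, then a Taylor step against the gradient gives $|\nabla f|^2\le Cf$ at the center. This is Glaeser's inequality. It applies to $\psi$. It also applies to $D(\cdot,\xi)$ wherever $D\le1$, because $M\succeq(c/2)\Id$ on a ball of fixed radius around such a point. Taking an infimum over $\xi$ preserves the Lipschitz constant.
\end{proof}

\section{Fixed-menu minimax risk}
\label{sec:spectral}

Throughout this section $\rho=H/\sqrt n$. We need one tool for each bound. The first is a form of the multivariate van Trees inequality of \citet{GillLevit1995}. The divergence of a matrix field is taken row by row.

\begin{lemma}[Lower bound for every policy]
\label{lem:vt}
Let $N$ be a $C^1$ symmetric matrix field on $\Theta_\rho$. Let $\phi\in C^1(\Theta_\rho)$ vanish on the boundary, with $\int\phi^2=1$. For every policy and estimator,
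\begin{align}
 \int\phi^2\,n\E_\theta|T-\theta|_W^2
 &\ge\int\phi^2\,\frac1n\sum_{i=1}^n\E_\theta\,g_\theta\{I(\theta,A_i),N\}\notag\\
 &\quad-\frac1n\int|2WN\nabla\phi+\phi\dv(WN)|^2_{W^{-1}} .
 \label{eq:vt}
\end{align}
\end{lemma}

\begin{proof}
Assume that the left side is finite. The record has density $p^\Pi_\theta=\prod_ip_{\theta,A_i}(Y_i)$ relative to a parameter-free measure. Its score is a sum of martingale differences, with mean zero and covariance $\sum_i\E_\theta I(\theta,A_i)$. Where $\phi\ne0$, put
\[
 y=\frac{\dv(WN\phi^2p^\Pi_\theta)}{\phi^2p^\Pi_\theta}
  =WN\nabla\log p^\Pi_\theta+\frac{2WN\nabla\phi+\phi\dv(WN)}{\phi}.
\]
Integration by parts in $\theta$ gives $\int\phi^2\E_\theta\{(T-\theta)^\T y\}=\int\phi^2\tr(WN)$. Now integrate the inequality $n|x|_W^2\ge2x^\T y-n^{-1}|y|^2_{W^{-1}}$ with $x=T-\theta$.
\end{proof}

\begin{lemma}[Tracking the best allocation]
\label{lem:track}
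Let $V\supseteq V_0$ be finite, let $\sup_{\Theta_\rho}U_V\le u\le1/4$, and let $n\ge C$. There are a policy on $V$ and an estimator $\widetilde\theta$ with $|\widetilde\theta|\le C$ for which the following holds. For each $\theta\in\Theta_\rho$ there is an event of probability at least $1-n^{-2}$ such that, with $\E'$ the expectation given that event and $e=\widetilde\theta-\theta$,
\begin{gather}
 |\E'e|\le C/n,\qquad \E'|e|^4\le C/n^2,\qquad
 |n\E'ee^\T-\Sigma(\theta)|\le C(\sqrt u+n^{-1/2}),
 \label{eq:track1}\\
 n\E'|e|_W^2\le1+U_V(\theta)+C\bigl(\sqrt{u/n}+n^{-1}\log n\bigr).
 \label{eq:track2}
\end{gather}
\end{lemma}

The proof is in Appendix~\ref{app:tracking}. Apply Lemma~\ref{lem:vt} with $N=\Sigma$ and a rescaled bump function, and Lemma~\ref{lem:track} with a menu so fine that $U_V\le1/n$. For large $n$ this gives
\begin{equation}
 1-CH^{-2}\le\cR_{n,H}(\cA,q)\le1+Cn^{-1}\log n .
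 \label{eq:oracle}
\end{equation}

Define the principal eigenvalue
\begin{equation}
 \lambda_{n,H}(V,q)=\sup\Bigl\{\int_{\Theta_\rho}\Bigl(U_V\phi^2-\frac4n|\nabla\phi|^2_\Gamma\Bigr):
 \phi\in H^1_0(\Theta_\rho),\ \int\phi^2=1\Bigr\}.
 \label{eq:lambda}
\end{equation}

\begin{theorem}[Spectral formula]
\label{thm:spectral}
Let Assumptions~\ref{ass:reg} and \ref{ass:loss} hold. For every $\eta>0$ there are $u_\eta>0$ and $C_\eta<\infty$ with the following property. For all $n$, $H\le\rho_0\sqrt n$, $q\in\cQ$ and finite $V\supseteq V_0$ such that
\[
 u:=\sup_{\theta\in\Theta_\rho}U_V(q,\theta)+H^{-2}\le u_\eta,
\]
we have
\begin{equation}
 |\cR_{n,H}(V,q)-1-\lambda_{n,H}(V,q)|\le\eta u+C_\eta\frac{\log n}n .
 \label{eq:spectral}
\end{equation}
The lower bound on $\cR_{n,H}(V,q)$ does not require $V\supseteq V_0$.
\end{theorem}

\begin{proof}
Write $U=U_V$, $\lambda=\lambda_{n,H}(V,q)$ and $\ell=(nu)^{-1/2}$. Then $\ell\le\rho$ and $n^{-1}\le\rho_0^2u$, so $n$ is large when $u$ is small. Fix a small $\tau>0$.

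\emph{Lower bound.} The natural choice in Lemma~\ref{lem:vt} is $N=N_V$. This field need not be smooth, so we mollify it and shrink it toward $\Sigma$. Put $s=\tau\sqrt u$ and $B=N_V-\Sigma$. By Lemma~\ref{lem:design}, $U\le Cu$ and $|B|\le C\sqrt u$ on $\Theta_{\rho+s}$. For symmetric $B'$, let
\[
 h_a(\theta,B')=g_\theta\{I(\theta,a),\Sigma(\theta)+B'\}-1 .
\]
This function is concave in $B'$. It equals $\psi(\theta,a)$ plus a polynomial in $B'$ that has no constant term and has Lipschitz coefficients. For $\theta\in\Theta_\rho$, $|\theta'-\theta|\le s$ and $a\in V$, Lemma~\ref{lem:design} therefore gives
\begin{align*}
 h_a\{\theta,B(\theta')\}
 &\ge h_a\{\theta',B(\theta')\}-Cs\{\sqrt{\psi(\theta,a)}+\sqrt u\}\\
 &\ge U(\theta)-Cs\{\sqrt{\psi(\theta,a)}+\sqrt u\}.
\end{align*}
Let $\overline B$ be the convolution of $B$ with a standard mollifier of radius $s$, and set $N=\Sigma+(1-\tau)\overline B$. By Jensen's inequality, for every $a\in V$,
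\[
 g_\theta\{I(\theta,a),N\}-1
 \ge\tau\psi+(1-\tau)\{U-Cs(\sqrt\psi+\sqrt u)\}
 \ge U(\theta)-C\tau u .
\]
The last step uses $\tau\psi-Cs\sqrt\psi\ge-C^2s^2/(4\tau)$. We also have $|N-\Sigma|\le C\sqrt u$ and $|\nabla N|\le C/\tau$.

Let $\phi$ attain \eqref{eq:lambda}. A rescaled bump function shows that $\lambda\ge-CH^{-2}$, and hence $\|\nabla\phi\|_2^2\le Cnu$. Substitution in \eqref{eq:vt} yields
\begin{equation}
 \cR_{n,H}(V,q)\ge1+\lambda-C\tau u-C_\tau\bigl(u^{3/2}+\sqrt{u/n}\bigr).
 \label{eq:lower}
\end{equation}

\emph{A ground state on a larger ball.} Put $\rho'=\rho+4\tau\ell$. Extend $U$ from $\Theta_\rho$ to $\Theta_{\rho'}$ by composing it with the projection onto $\Theta_\rho$. The extension $\widetilde U$ takes values in $[0,u]$ and is $C\sqrt u$-Lipschitz. Let $\lambda'$ and $\phi>0$, with $\|\phi\|_2=1$, now denote the principal Dirichlet eigenpair
\begin{equation}
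 \frac4n\dv(\Gamma\nabla\phi)+\widetilde U\phi=\lambda'\phi\quad\text{on }\Theta_{\rho'} .
 \label{eq:eigen}
\end{equation}
As before, $|\lambda'|\le Cu$ and $\|\nabla\phi\|_2\le C/\ell$. Let $\sigma=\rho'/\rho\le1+4\tau$. The function $\phi_\sigma(\theta)=\sigma^{d/2}\phi(\sigma\theta)$ is admissible in \eqref{eq:lambda}. Differentiating in the dilation parameter gives
\[
 \|\phi_\sigma-\phi\|_2\le C(\sigma-1)(1+\rho'\|\nabla\phi\|_2)\le C\tau .
\]
The dilation changes the gradient term by a factor $1+O(\tau)$. Hence
\begin{equation}
 \lambda'\le\lambda+C\tau u .
 \label{eq:enlarge}
\end{equation}

Fix $\theta_1\in\Theta_{\rho+2\tau\ell}$ and put $y=(\theta-\theta_1)/\ell$. On $|y|<2\tau$, equation \eqref{eq:eigen} reads
\[
 4\dv_y(\Gamma\nabla_y\phi)+u^{-1}(\widetilde U-\lambda')\phi=0 .
\]
The zero-order coefficient is bounded by $C$ and is $(C\ell/\sqrt u)$-Lipschitz. Its $C^{1/2}$ norm is therefore at most $C\varkappa$, where $\varkappa=1+(\ell/\sqrt u)^{1/2}$. Normalize $\phi$ by $\phi(\theta_1)$. On a smaller ball, Harnack's inequality bounds it above and below, and the interior $W^{2,p}$ estimate bounds its $C^{1,1/2}$ norm by $C_\tau$. The interior Schauder estimate, with the zero-order term moved to the right side, then bounds its $C^{2,1/2}$ norm by $C_\tau\varkappa$ \citep[Theorems 8.20, 9.11 and 6.2]{GilbargTrudinger2001}.

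Let $\chi$ be a smooth cutoff at scale $\tau\ell$, equal to one on $\Theta_{\rho+\tau\ell}$ and to zero outside $\Theta_{\rho+2\tau\ell}$. The field $b=2\chi\Sigma\nabla\log\phi$ satisfies, on all of $\R^d$,
\begin{equation}
 |b|\le C_\tau\ell^{-1},\qquad|\nabla b|\le C_\tau\varkappa\ell^{-2},\qquad
 [\nabla b]_{C^{1/2}}\le C_\tau\varkappa\ell^{-5/2}.
 \label{eq:b}
\end{equation}

\emph{Upper bound.} Use the policy of Lemma~\ref{lem:track} and the estimator $T=\widetilde\theta+b(\widetilde\theta)/n$. Since $T$ is bounded, the exceptional event contributes at most $C_\tau/n$ to the scaled risk. For $\theta\in\Theta_\rho$,
\[
 n\E'|T-\theta|_W^2=n\E'|e|_W^2+2\E'\{e^\T Wb(\theta+e)\}+n^{-1}\E'|b(\theta+e)|_W^2 .
\]
Expand $b$ at $\theta$ and use \eqref{eq:track1} and \eqref{eq:b}. The last two terms equal
\begin{equation}
 n^{-1}\{2\tr(W\,\nabla b\,\Sigma)+|b|_W^2\}(\theta)
 \label{eq:correction}
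\end{equation}
up to four errors. The bias of $e$ contributes at most $C_\tau/(n\ell)=C_\tau\sqrt{u/n}$. Replacing $\E'ee^\T$ by $\Sigma/n$ contributes at most $C_\tau\varkappa u^{3/2}$, and so does replacing $|b(\theta+e)|_W^2$ by $|b(\theta)|_W^2$. The Taylor remainder contributes at most
\[
 C_\tau\varkappa(\ell\sqrt n)^{-5/2}=C_\tau\varkappa u^{5/4}
 =C_\tau(u^{5/4}+u^{3/4}n^{-1/4}),
\]
and this bound dominates the other three.

Since $\chi=1$ near $\theta$, expression \eqref{eq:correction} equals $4\tr(\Gamma\nabla^2\phi)/(n\phi)+O(|\nabla\log\phi|/n)$. By \eqref{eq:eigen} it is within $C_\tau\sqrt{u/n}$ of $\lambda'-U(\theta)$. This cancels the term $U(\theta)$ in \eqref{eq:track2}. Together with \eqref{eq:enlarge}, we obtain
\begin{equation}
 \cR_{n,H}(V,q)\le1+\lambda+C\tau u+C_\tau\bigl(u^{5/4}+u^{3/4}n^{-1/4}+n^{-1}\log n\bigr).
 \label{eq:upper}
\end{equation}
In \eqref{eq:lower} and \eqref{eq:upper}, choose $\tau$ small, then choose $u_\eta$ small, and apply Young's inequality to the mixed terms.
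\end{proof}

A first consequence extends \eqref{eq:song} to vector parameters and arbitrary mixed allocations, up to the $k_0$ pilot actions.

\begin{corollary}[Mixed allocations below the threshold]
\label{cor:mixed}
Let Assumptions~\ref{ass:reg} and \ref{ass:loss} hold, and put $\delta_n=A_{k_n}(H_n/\sqrt n)$. If $\delta_n\to0$, $H_n^2\delta_n\to\infty$ and $n\delta_n^2\to\infty$, then
\[
 F_{n,k_n}(H_n)\ge\delta_n\{1-o(1)\},\qquad
 F_{n,k_n+k_0}(H_n)\le\delta_n\{1+o(1)\}.
\]
\end{corollary}

\begin{proof}
The hypotheses give $H_n^{-2}+n^{-1}\log n=o(\delta_n)$. For the upper bound, add $V_0$ to a nearly optimal menu and use \eqref{eq:oracle}, \eqref{eq:spectral} and $\lambda_{n,H}\le\sup U_V$.

For the lower bound, fix $\eta>0$. Let $|V|\le k_n$, and let $(q,\theta_1)$ attain $v=\sup U_V\ge\delta_n$. Suppose first that $v\le u_\eta/2$. The set $\Theta_\rho$ contains a ball of radius $s=\frac12\min(\eta\sqrt v,\rho)$ that lies within distance $2s$ of $\theta_1$. On this ball $U_V\ge(1-C\eta)v$, by Lemma~\ref{lem:design}. A bump function on it gives
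\[
 \lambda_{n,H}(V,q)\ge(1-C\eta)v-C/(ns^2)\ge(1-C\eta)v-o(\delta_n).
\]
By \eqref{eq:oracle} and \eqref{eq:spectral}, the excess risk is at least $(1-C\eta)\delta_n-o(\delta_n)$.

Now suppose that $v>u_\eta/2$. At $\theta_1$, minimize $\tr(WN)$ over $N=2\{M(\theta_1,\xi)+\Sigma^{-1}\}^{-1}$ with $\xi(V)=1$. The minimizer $N$ is bounded. The minimum is at least $1+c_\eta$, since otherwise Lemma~\ref{lem:design}(2) would put $M$ close to $\Sigma^{-1}$ and make $v$ small. The equivalence inequality gives $g\{(I(\theta_1,a)+\Sigma^{-1})/2,N\}\ge1+c_\eta$ for $a\in V$, while $g(\Sigma^{-1},N)\le1$ by \eqref{eq:dual}. Hence $g\{I(\theta_1,a),N\}\ge1+2c_\eta$ on $V$. Lemma~\ref{lem:vt}, with this constant $N$ and a bump function near $\theta_1$, gives $\cR_{n,H}(V,q)\ge1+c_\eta-C_\eta H^{-2}$. The excess risk is thus eventually larger than $\delta_n$. Let $\eta\downarrow0$.
\end{proof}

\section{Induced geometry and the joint sample--menu law}
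\label{sec:joint}

We now remove the restriction $n\delta_n^2\to\infty$ when the best action is unique.

\begin{assumption}[Moving oracle]
\label{ass:geo}
The spaces $\cQ$ and $\cA$ are compact smooth manifolds, possibly with boundary, and $\dim\cA=r\ge1$. The space $\cQ$ may be a single point. The matrices $I,W,\Sigma$ are $C^\infty$ in all arguments. For each $(q,\theta)$, the function $\psi(q,\theta,\cdot)$ has exactly one zero $a_\star(q,\theta)$. This zero is interior to $\cA$, and at it
\[
 G(q,\theta):=\tfrac12\nabla_a^2\psi\succ0,\qquad\nabla_aI=0 .
\]
Finally, the $r\times d$ matrix $J(q,\theta):=2(\nabla_\theta a_\star)\Gamma^{1/2}$ is nowhere zero.
\end{assumption}

The map $a_\star$ is smooth by the implicit function theorem. For $d=1$, the conditions on $\psi$ and $J$ say that the Fisher information has a unique nondegenerate maximizer that moves with $\theta$. The condition $\nabla_aI=0$ is then automatic. We do not assume that $J$ has full rank.

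For $Z\subset\R^r$, write $\Delta_G(x,Z)=\inf_{z\in Z}|x-z|_G^2$. Lemma~\ref{lem:design}(2) gives $I(\theta,a_\star)=\Sigma^{-1}$ and $U_V\ge\min_{a\in V}\psi$. By \eqref{eq:dual}, a point mass at $a$ has distortion $\psi+O(|a-a_\star|^4)$. Hence, in local coordinates,
\begin{equation}
 U_V(q,\theta)=\{1+o(1)\}\,\Delta_{G(q,\theta)}\{a_\star(q,\theta),V\},
 \label{eq:quadratic}
\end{equation}
uniformly as the distance from $a_\star$ to $V$ tends to zero.

This leads to a cell problem. Call $Z\subset\R^r$ periodic if it is a nonempty finite union of cosets of a full-rank lattice. Let $\dens Z$ be its number of points per unit volume. For $1\le L\le\infty$, put
\begin{align*}
 e_L(Z,x;G,J)&=\sup_f\int_{\R^d}\{\Delta_G(x+Jy,Z)f(y)^2-|\nabla f(y)|^2\}\dd y,\\
 \Lambda(Z;G,J)&=\sup_{x\in\R^r}e_\infty(Z,x;G,J),
\end{align*}
where $f$ is smooth, compactly supported in $\{|y|<L\}$, and $\|f\|_2=1$. Let $\cF$ be a nonempty compact set of pairs $(G,J)$ with $G\succ0$ and $J\ne0$. Define
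\begin{align*}
 \nu_\beta(\cF)&=\inf\{\dens Z:\Lambda(Z;G,\sqrt\beta J)\le1\text{ on }\cF\},\qquad0\le\beta<\infty,\\
 \nu_\infty(\cF)&=\inf\{\dens Z:\Delta_G(\cdot,Z)\text{ has mean at most }1\text{ for every }(G,J)\in\cF\},
\end{align*}
with both infima over periodic sets. Since $\Lambda(Z;G,0)=\max_x\Delta_G(x,Z)$, the number $\nu_0$ solves a covering problem. The number $\nu_\infty$ solves a quantization problem.

\begin{lemma}[Cell problem]
\label{lem:cell}
\leavevmode
\begin{enumerate}
\item $\sup_xe_L\le\Lambda\le\sup_xe_L+C/L^2$, where $C$ depends only on $d$.
\item Let $\beta<\infty$ and $\eps\ge0$. If $\Lambda(Z;G,\sqrt\beta J)\le1+\eps$ on $\cF$, then $\nu_\beta(\cF)\le(1+\eps)^{r/2}\dens Z$. The map $\cF\mapsto\nu_\beta(\cF)$ is monotone under inclusion and continuous in the Hausdorff metric.
\item The map $\beta\mapsto\nu_\beta(\cF)$ is positive, finite, nonincreasing and continuous on $[0,\infty]$.
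\item The map $\beta\mapsto\beta^{r/4}\nu_\beta(\cF)$ is strictly increasing on $(0,\infty)$, and $\nu_\beta(\cF)<\nu_0(\cF)$ for every $\beta>0$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:cell}. Continuity at $\beta=\infty$ requires a random construction, because the parameter may move the oracle in fewer than $r$ directions.

From now on $\rho\in[0,\rho_0]$ is a limiting radius. Let $X=\cQ\times\Theta_\rho$ and $S=a_\star(X)$. For $a\in S$, let $\cF_a$ be the set of pairs $(G,J)$ at the points of $X$ whose oracle action is $a$. Put
\begin{equation}
 \cN(\beta)=\int_S\nu_\beta(\cF_a)\dd a .
 \label{eq:N}
\end{equation}
The integrand transforms as a density, so $\cN$ does not depend on coordinates. For finite $\beta$ the integrand is bounded and upper semicontinuous, by compactness and Lemma~\ref{lem:cell}(2). If $S$ has positive measure, then $\cN$ inherits parts (3) and (4) of the lemma. For each $\alpha\in[0,\infty]$, the function $x^{-r/2}\cN(\alpha/x^2)$ then decreases strictly and continuously from $\infty$ to $0$. We define $\cC(\alpha)$ as the unique solution $x>0$ of
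\begin{equation}
 x^{r/2}=\cN(\alpha/x^2).
 \label{eq:C}
\end{equation}

Let $\mathsf c_r$ be the infimum of the maximal squared Euclidean distance to a periodic set of unit density in $\R^r$. Let $\mathsf q_r$ be the corresponding infimum of the mean squared distance. These are the sphere-covering constant and Zador's quantization constant. In low dimensions,
\begin{equation}
 \mathsf c_1=\frac14,\qquad\mathsf q_1=\frac1{12},\qquad
 \mathsf c_2=\frac2{3\sqrt3},\qquad\mathsf q_2=\frac5{18\sqrt3}.
 \label{eq:constants}
\end{equation}
The planar values are attained by the hexagonal lattice \citep{Kershner1939,FejesToth1972}.

\begin{theorem}[Covering--quantization transition]
\label{thm:main}
Let Assumptions~\ref{ass:reg}, \ref{ass:loss} and \ref{ass:geo} hold. Let $H_n\le\rho_0\sqrt n$ and $H_n/\sqrt n\to\rho$, and suppose that $S$ has positive measure in $\cA$. Let $k_n\to\infty$ with
\begin{equation}
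 k_n^{2/r}\bigl(H_n^{-2}+n^{-1}\log n\bigr)\longrightarrow0 .
 \label{eq:range}
\end{equation}
\begin{enumerate}
\item If $k_n^{4/r}/n\to\alpha\in[0,\infty]$, then
\[
 k_n^{2/r}F_{n,k_n}(H_n)\longrightarrow\cC(\alpha).
\]
\item We have $k^{2/r}A_k(\rho)\to\cC(0)$, and $\cC(\alpha)<\cC(0)$ for every $\alpha>0$. Consequently,
\[
 \frac{F_{n,k_n}(H_n)}{A_{k_n}(\rho)}\longrightarrow1
 \quad\text{if and only if}\quad k_n=o(n^{r/4}).
\]
\item Suppose that $G$ depends on $(q,\theta)$ only through $a_\star$, and put $\vol_G(S)=\int_S\sqrt{\det G}\dd a$. Then
\[
 \cC(0)=\mathsf c_r\vol_G(S)^{2/r},\qquad
 \cC(\infty)=\mathsf q_r\vol_G(S)^{2/r}.
\]
\end{enumerate}
\end{theorem}

Condition \eqref{eq:range} admits all three regimes as soon as $H_n/n^{1/4}\to\infty$. On a fixed parameter ball it reads $k_n=o\{(n/\log n)^{r/2}\}$.

The proof counts the menu points needed to keep the eigenvalue below a level $\delta_n$. Fix a Riemannian metric on $\cA$. Call a menu \emph{$K$-padded} if it contains $V_0$ and a $K\sqrt{\delta_n}$-net of $\cA$. For small $\delta_n$, padding adds at most $CK^{-r}\delta_n^{-r/2}$ points. Write $\lambda_n^*(V)=\sup_q\lambda_{n,H_n}(V,q)$.

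\begin{proposition}[Number of menu points]
\label{prop:count}
Let $H_n$ and $S$ be as in Theorem~\ref{thm:main}. Suppose that $\delta_n\to0$, $H_n^2\delta_n\to\infty$ and $\beta_n:=1/(n\delta_n^2)\to\beta\in[0,\infty]$.
\begin{enumerate}
\item For every $\eps>0$ there are $K$ and $K$-padded menus $V_n$ with $\limsup\lambda^*_n(V_n)/\delta_n\le1$ and $\limsup\delta_n^{r/2}|V_n|\le\cN(\beta)+\eps$.
\item If $K$ is fixed and $K$-padded menus satisfy $\limsup\lambda^*_n(V_n)/\delta_n\le1$, then $\liminf\delta_n^{r/2}|V_n|\ge\cN(\beta)$.
\end{enumerate}
Both statements hold along subsequences. They also hold with $\beta=0$, for any $\delta_n\to0$, when $\lambda_n^*(V)$ is replaced by $\max_XU_V$.
\end{proposition}

\begin{proof}
We argue in one chart of $\cA$. This suffices, because the lower bound is local, and the upper bound can be applied separately to finitely many compact pieces of $S$ with null overlaps. Write $\delta=\delta_n$, $\rho_n=H_n/\sqrt n$ and $\ell=(n\delta)^{-1/2}$, so that $\ell/\rho_n\to0$. Let $X^\circ$ be the interior of the manifold with corners $X$. When $\rho=0$, this is $\operatorname{int}\cQ\times\{0\}$.

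\emph{Localization.} Let $\beta<\infty$, fix $L<\infty$, and let $V_n$ be $K$-padded. Put $Z_n=V_n/\sqrt\delta$. Given $(q,\theta)$, let $x=a_\star(q,\theta)/\sqrt\delta$ and parametrize an ellipsoid by
\[
 \theta'=\theta+2\ell\,\Gamma(q,\theta)^{1/2}y,\qquad|y|<L .
\]
Since $\ell/\sqrt\delta=\sqrt{\beta_n}$, Taylor's theorem gives
\begin{equation}
 a_\star(q,\theta')/\sqrt\delta=x+\sqrt{\beta_n}\,Jy+O(L^2\ell\sqrt{\beta_n}).
 \label{eq:taylor}
\end{equation}
By \eqref{eq:quadratic} and padding, $U_{V_n}(q,\theta')/\delta=\Delta_G(x+\sqrt\beta Jy,Z_n)+o(1)$ uniformly. The gradient term in \eqref{eq:lambda} becomes $\delta\{1+o(1)\}|\nabla_y\phi|^2$. The Dirichlet eigenvalue on the ellipsoid is therefore $\delta\{\bar e_n(q,\theta)+o(1)\}$, where
\[
 \bar e_n(q,\theta)=e_L\{Z_n,x;G(q,\theta),\sqrt\beta J(q,\theta)\}.
\]
For every compact $X'\subset X^\circ$, it follows that
\begin{equation}
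 \sup_{X'}\bar e_n-o(1)\le\frac{\lambda_n^*(V_n)}\delta
 \le\sup_{\cQ\times\Theta_{\rho_n}}\bar e_n+\frac C{L^2}+o(1).
 \label{eq:local}
\end{equation}
The left inequality holds because ellipsoids centered in $X'$ eventually lie in $\Theta_{\rho_n}$. The right one follows from the localization identity \eqref{eq:ims}, with cutoffs of radius $cL\ell$. By \eqref{eq:quadratic}, the functional $\max_XU_V$ satisfies \eqref{eq:local} with $\beta=0$ and $\rho_n=\rho$. For finite $\beta$ we use nothing else about $\lambda_n^*$, so the last assertion of the proposition needs no separate proof.

\emph{Upper bound.} Let $\beta<\infty$. Divide $\R^r$ into closed cubes $Q$ of small side $\eta$. Let $\cF_Q$ collect the pairs $(G,J)$ at points with $|\theta|\le\rho+\eta$ and $a_\star\in Q$, and discard the cubes for which it is empty. Choose a periodic $Z_Q$ that is feasible for $\nu_\beta(\cF_Q)$ and has density at most $\nu_\beta(\cF_Q)+\eta$. Let $V_n$ consist of the points of $\sqrt\delta Z_Q$ within distance $\delta^{1/4}$ of $Q$, for all $Q$, together with a padding.

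For fixed $L$ and large $n$, we have $\bar e_n\le1$ on $\cQ\times\Theta_{\rho_n}$. Indeed, all the relevant nearest points of $Z_Q$ have been retained, and extra points only lower $\Delta_G$. Letting $L\to\infty$ in \eqref{eq:local} gives $\limsup\lambda_n^*/\delta\le1$. Also
\[
 \limsup\delta^{r/2}|V_n|\le\sum_Q|Q|\{\nu_\beta(\cF_Q)+\eta\}+CK^{-r}.
\]
As $\eta\to0$, the family $\cF_Q$ of a cube containing $a$ eventually lies in any given neighborhood of $\cF_a$. It is eventually empty if $a\notin S$. By Lemma~\ref{lem:cell}(2) and the reverse Fatou lemma, the upper limit of the sum is at most $\cN(\beta)$. Taking $K$ large proves (1) for finite $\beta$.

If $\beta=\infty$, fix $0<\beta'<\infty$. For large $n$, replacing $1/n$ by $\beta'\delta^2$ in the gradient term of \eqref{eq:lambda} increases the eigenvalue. Apply the finite case, and let $\beta'\to\infty$.

\emph{Lower bound.} Pass to a subsequence along which $\delta^{r/2}|V_n|$ tends to its lower limit, which we may assume finite. We may also assume that $\delta^{r/2}$ times the counting measure of $V_n$ converges weakly to a measure $m$. By the Lebesgue differentiation theorem, it suffices to show that for almost every $a_0\in S$,
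\begin{equation}
 \liminf_{Q\downarrow a_0}m(Q)/|Q|\ge\nu_\beta(\cF_{a_0}),
 \label{eq:density}
\end{equation}
where $Q$ ranges over closed cubes centered at $a_0$.

By Sard's theorem, almost every $a_0$ is a regular value of $a_\star$ on each open face of $X$. The implicit function theorem then shows that the part of the fiber over $a_0$ lying in $X^\circ$ is dense in the fiber. Fix $L$ and $\eps>0$. Choose finitely many points of that part whose pairs $(G,J)$ form a fine net of $\cF_{a_0}$. On every small cube $Q$ there are smooth maps $(q_j,\theta_j):Q\to X^\circ$ through these points with $a_\star\{q_j(a),\theta_j(a)\}=a$.

Let $\beta<\infty$, and apply the left side of \eqref{eq:local} along these maps. For padded menus, $e_L$ is Lipschitz in $(G,J)$ with a constant depending only on $K$, $L$ and $\beta$. If the net is fine and $Q$ is small, then for large $n$,
\[
 e_L(Z_n,x;G,\sqrt\beta J)\le1+\eps
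 \qquad\text{for all }x\in Q/\sqrt\delta,\ (G,J)\in\cF_{a_0}.
\]
Keep the points of $Z_n$ that lie in $Q/\sqrt\delta$. In the layer of width $C_\beta(K+L)$ along the boundary of this cube, add a grid fine enough that $\Delta_G\le1$ there. The grid has $o(\delta^{-r/2})$ points. Extend the result periodically to a set $Z'$. Each window $\{x+\sqrt\beta Jy:|y|<L\}$ either lies in the gridded layers or keeps its nearest points from $Z_n$. Hence $e_L(Z',x)\le1+\eps$ for all $x$. Lemma~\ref{lem:cell}(1)--(2) and weak convergence give
\begin{equation}
 \nu_\beta(\cF_{a_0})\le(1+\eps+C/L^2)^{r/2}\,m(Q)/|Q| .
 \label{eq:cube}
\end{equation}

Now let $\beta=\infty$. Fix a smooth $f$ supported in the unit ball, with $\|f\|_2=1$. Testing \eqref{eq:lambda} with a rescaled copy of $f$ gives, for $a\in Q$,
\[
 \int U_{V_n}\{q_j(a),\theta_j(a)+L\ell y\}f(y)^2\dd y\le\delta\{1+C/L^2+o(1)\}.
\]
Integrate over $a\in Q$. The maps $a\mapsto a_\star\{q_j(a),\theta_j(a)+L\ell y\}$ tend to the identity in $C^1$, uniformly in $y$, and $U_{V_n}=O(\delta)$. Change variables and use \eqref{eq:quadratic}. If the net is fine and $Q$ is small, the mean of $\Delta_G(\cdot,Z_n)$ over $Q/\sqrt\delta$ is at most $1+\eps+C/L^2+o(1)$ for all $(G,J)\in\cF_{a_0}$. Periodize as before, with a layer of width $CK$, and rescale. This gives \eqref{eq:cube} for $\beta=\infty$.

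In both cases, shrink $Q$, and then let $\eps\to0$ and $L\to\infty$. This proves \eqref{eq:density}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $x>0$ and put $\delta_n=xk_n^{-2/r}$. Then $\delta_n^{r/2}k_n=x^{r/2}$ and $\beta_n\to\alpha/x^2$. Padded menus have $\sup U_V=O(\delta_n)$. By Theorem~\ref{thm:spectral}, \eqref{eq:oracle} and \eqref{eq:range}, their worst-context excess risk is $\lambda_n^*(V)+o(\delta_n)$.

If $x>\cC(\alpha)$, then $x^{r/2}>\cN(\alpha/x^2)$. Proposition~\ref{prop:count}(1) supplies menus with at most $k_n$ points, so $\limsup k_n^{2/r}F_{n,k_n}\le x$.

Suppose next that $F_{n,k_n}<\delta_n$ along a subsequence. Pad the corresponding menus, which cannot increase their risk. Proposition~\ref{prop:count}(2) gives $x^{r/2}+CK^{-r}\ge\cN(\alpha/x^2)$ for every $K$. Hence $x\ge\cC(\alpha)$, which proves (1).

The same argument for $\max_XU_V$ gives the limit of $k^{2/r}A_k(\rho)$. For $\alpha>0$, equation \eqref{eq:C} and Lemma~\ref{lem:cell}(4) give $\cC(\alpha)^{r/2}<\cN(0)=\cC(0)^{r/2}$. Passing to subsequences along which $k_n^{4/r}/n$ converges in $[0,\infty]$ completes (2). In case (3), a linear change of variables gives $\nu_0=\mathsf c_r^{r/2}\sqrt{\det G}$ and $\nu_\infty=\mathsf q_r^{r/2}\sqrt{\det G}$.
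\end{proof}

\begin{remark}[Static oracle]
Suppose that Assumption~\ref{ass:geo} holds, except that $a_\star$ does not depend on $\theta$. This is the situation when a greatest experiment exists. Then \eqref{eq:taylor} has no linear term and no remainder, so the proof applies with $\beta=0$ whatever the value of $\beta_n$. Hence $F_{n,k}\sim A_k\sim\cC(0)k^{-2/r}$ throughout \eqref{eq:range}. The transition is caused by the motion of the oracle.
\end{remark}

The last result of this section shows that the logarithm in \eqref{eq:spectral} cannot be removed. On a fixed ball, \eqref{eq:range} is therefore exactly the range in which the menu costs more than learning the oracle action.

\begin{proposition}[The oracle's learning cost]
\label{prop:log}
Let Assumptions~\ref{ass:reg}, \ref{ass:loss} and \ref{ass:geo} hold. For fixed $q$ and $0<\rho\le\rho_0$,
\[
 \cR_{n,\rho\sqrt n}(\cA,q)-1\asymp n^{-1}\log n .
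\]
\end{proposition}

\begin{proof}
The upper bound is \eqref{eq:oracle}. Since $J\ne0$, there are a smooth $h:\cA\to\R$ and a fixed bump function $\phi$ with $\int\phi^2\nabla_\theta(h\circ a_\star)\ne0$. The variable $h(A_i)$ is a randomized estimator based on $i-1$ observations. The van Trees inequality \citep{GillLevit1995} gives $\int\phi^2\E_\theta\{h(A_i)-h(a_\star)\}^2\ge c/i$, with $c$ depending on $\phi$. By compactness, $\psi(\theta,a)\ge c\{h(a)-h(a_\star)\}^2$. Lemma~\ref{lem:vt} with $N=\Sigma$ now bounds the risk below by $1+cn^{-1}\sum_{i\le n}i^{-1}-O(1/n)$.
\end{proof}

\section{Verification in unordered experiment families}
\label{sec:models}

On a one-dimensional action space, the cell problem can be solved for every $\beta$. For $0<\gamma<\infty$, let
\[
 \cE(\gamma)=\max\Bigl\{\int_0^{1/2}(x^2f^2-\gamma f'^2)\dd x:\ \int_0^{1/2}f^2=1\Bigr\}.
\]
This is the largest Neumann eigenvalue of $\gamma\,\mathrm d^2/\mathrm dx^2+x^2$ on $[0,1/2]$. It decreases continuously from $\cE(0)=1/4$ to $\cE(\infty)=1/12$.

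\begin{theorem}[Explicit crossover]
\label{thm:line}
In Theorem~\ref{thm:main}, let $r=1$, let $G$ and $|J|$ be constant, and let $S$ have length $s$. Then equal spacing solves the cell problem for every $\beta$, and
\begin{equation}
 \cC(\alpha)=Gs^2\,\cE\Bigl(\frac{\alpha|J|^2}{Gs^4}\Bigr).
 \label{eq:line}
\end{equation}
Moreover, $1/12\le\cE(\gamma)\le1/12+1/(3888\gamma)$.
\end{theorem}

\begin{proof}
The potential depends on $y$ only through $Jy$. Thus $\Lambda(Z;G,\sqrt\beta J)$ is the top of the spectrum of $\beta|J|^2\,\mathrm d^2/\mathrm dx^2+G\dist(x,Z)^2$ on $\R$. After rescaling, consider $\gamma\,\mathrm d^2/\mathrm dx^2+\dist(x,Z)^2$ with $\dens Z=1$. For $Z=\mathbb Z$, splitting the line into half-gaps shows that the top of the spectrum is at most $\cE=\cE(\gamma)$. We show that it is at least $\cE$ for every $Z$.

Let $f>0$ be the Neumann ground state. Since $\gamma f''=(\cE-x^2)f$ is first positive and then negative, and $f'$ vanishes at both ends, $f$ is nondecreasing. Extend it as a constant beyond $1/2$, and put $w=(x^2-\cE)f^2-\gamma f'^2$. Then $w\le w(1/2)$ on $[0,1/2]$, $w\ge w(1/2)$ on $[1/2,\infty)$, and $\int_0^{1/2}w=0$. Hence
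\[
 \int_0^lw\ge w(1/2)(l-1/2)\qquad\text{for all }l\ge0 .
\]
The half-gaps in one period of $Z$ have mean length $1/2$. Summing over them shows that the periodic function $f\{\dist(x,Z)\}$ has Rayleigh quotient at least $\cE$. Multiplying it by wide cutoffs proves the claim.

It follows that $\nu_\beta=1/h$, where $h$ solves $Gh^2\cE\{\beta|J|^2/(Gh^4)\}=1$. Substituting $\cN=s/h$ in \eqref{eq:C} gives \eqref{eq:line}.

The constant function gives $\cE\ge1/12$. The polynomial $P(x)=x^3/3-x/12$ vanishes at $0$ and $1/2$, and $P^2\le1/3888$ between them. For normalized $f$,
\[
 \int(x^2-\tfrac1{12})f^2=-2\int Pff'\le\gamma\int f'^2+\frac1{3888\gamma}.\qedhere
\]
\end{proof}

In the following models, the first two parts of Assumption~\ref{ass:reg} are immediate. The Bernoulli probabilities stay away from zero and one, and the Gaussian variances lie in a compact subset of $(0,\infty)$.

\begin{corollary}[Qubit phase menus]
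\label{cor:qubit}
Consider an equatorial qubit with known radius $t\in(0,1)$ and angle $q+\theta$, where $q\in\R/2\pi\mathbb Z$ is disclosed and $\rho_1<\pi$. The measurement setting $a\in\R/\pi\mathbb Z$, represented in $[0,\pi)$, gives
\[
 \Pp(Y=y)=\{1+yt\sin(q+\theta-a)\}/2,\qquad y\in\{-1,1\}.
\]
With $W=t^2$, the frontier is $A_k=(1-t^2)\tan^2\{\pi/(2k)\}$ for every radius. Let $k_n\to\infty$ and $H_n\le\rho_0\sqrt n$, with $k_n=o(H_n)$ and $k_n^2\log n=o(n)$. Then
\[
 \frac{F_{n,k_n}(H_n)}{A_{k_n}}
 =4\,\cE\Bigl(\frac{4k_n^4}{\pi^4t^2(1-t^2)n}\Bigr)+o(1).
\]
The ratio tends to $1$ if $k_n/n^{1/4}\to0$ and to $1/3$ if $k_n/n^{1/4}\to\infty$.
\end{corollary}

\begin{proof}
The settings $0$ and $\pi/2$ identify $\theta$. With $x=q+\theta-a$,
\[
 I=\frac{t^2\cos^2x}{1-t^2\sin^2x},\qquad\frac{t^2}I-1=(1-t^2)\tan^2x .
\]
This gives $A_k$, together with $a_\star=q+\theta$, $G=1-t^2$, $J=2/t$ and $s=\pi$. Apply Theorems~\ref{thm:main} and \ref{thm:line} along subsequences on which $H_n/\sqrt n$ and $k_n^4/n$ converge.
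\end{proof}

\begin{corollary}[Logistic item banks]
\label{cor:rasch}
Let $\Pp(Y=1)=1/(1+e^{a-\theta})$ and $W=1/4$, with a single context. Let $\cA$ be a compact interval containing $[-\rho_1,\rho_1]$ in its interior, and fix $0<\rho\le\rho_0$. If $k_n\to\infty$ and $k_n^2\log n=o(n)$, then
\[
 F_{n,k_n}(\rho\sqrt n)=\frac{\rho^2}{k_n^2}\Bigl\{\cE\Bigl(\frac{4k_n^4}{\rho^4n}\Bigr)+o(1)\Bigr\}.
\]
\end{corollary}

\begin{proof}
Any one item identifies $\theta$. Here $\psi=\tanh^2\{(\theta-a)/2\}$ and $\Gamma=4$, so $G=1/4$, $J=4$ and $s=2\rho$. Apply Theorems~\ref{thm:main} and \ref{thm:line} along subsequences.
\end{proof}

In terms of the item spacing $h=2\rho/k$, the limiting formula for $F_{n,k}/A_k$ is at most $1/3+nh^4/62208$. It stays below $0.35$ while $nh^4\le1000$, so the covering regime sets in late.

\begin{corollary}[Planar sensor menus]
\label{cor:sensor}
Let a sensor at $a\in\R^2$ report $Y\sim N_2\{\theta,(1+\kappa|\theta-a|^2)\Id\}$, where $0<\kappa<1/2$. Take a single context and $W=\Id/2$, and let $\cA$ be a centered disc of radius greater than $\rho_1$. Fix $0<\rho\le\rho_0$. If $k_n\to\infty$ and $k_n\log n=o(n)$, then
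\[
 \frac{k_nF_{n,k_n}(\rho\sqrt n)}{\kappa(1-2\kappa)\pi\rho^2}\longrightarrow
 \begin{cases}
 2/(3\sqrt3),&k_n/\sqrt n\to0,\\
 5/(18\sqrt3),&k_n/\sqrt n\to\infty .
 \end{cases}
\]
In the second case $F_{n,k_n}/A_{k_n}\to5/12$.
\end{corollary}

\begin{proof}
Any one sensor identifies $\theta$. Put $x=\theta-a$ and $v=1+\kappa|x|^2$. Then $I=v^{-1}\Id+4\kappa^2v^{-2}xx^\T$. With $\Sigma=\Id$,
\[
 \psi=\kappa|x|^2(1-2\kappa+\kappa|x|^2)/v^2\ge0 .
\]
By \eqref{eq:dual}, Assumption~\ref{ass:loss} holds. Assumption~\ref{ass:geo} holds with $a_\star=\theta$ and $G=\kappa(1-2\kappa)\Id$. Apply Theorem~\ref{thm:main} and \eqref{eq:constants}.
\end{proof}

\begin{example}[A model that requires mixing]
Let $\Pp(Y=1)=1/(1+e^{-z})$ with $z=e^{\theta_2}(\theta_1-a)$, and put $R=\operatorname{diag}(e^{\theta_2},1)$. Then
\[
 I=RI_0(z)R,\qquad I_0(z)=\frac{(1,z)^\T(1,z)}{4\cosh^2(z/2)} .
\]
Every action has information of rank one, and any two distinct actions identify $\theta$. Since $I_0$ vanishes at infinity, $\tr\{(\int I_0\dd\xi)^{-1}\}$ is minimized by a finitely supported law of $z$. Let $M_0$ be its information matrix. If $\cA$ is a long enough interval, Assumption~\ref{ass:loss} holds with $W=R^2/\tr(M_0^{-1})$ and $\Sigma=R^{-1}M_0^{-1}R^{-1}$. Theorem~\ref{thm:spectral} and Corollary~\ref{cor:mixed} therefore apply to dose grids in the two-parameter logistic model.
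\end{example}

\section{Discussion}
\label{sec:discussion}

For ordered experiments, the sample size and the menu size act separately. When the best experiment depends on the parameter, they interact through $k^{4/r}/n$. The reason is that nature may concentrate on the worst context at no cost, since the context is disclosed anyway. Concentrating on the worst parameter values gives information to the statistician. The gradient term in \eqref{eq:lambda} measures that information. It prevents the least favorable prior from singling out gaps in the menu that are much narrower than $n^{-1/4}$.

Three limitations remain. First, we have not determined the difference $F_{n,k}$ when $k^{-2/r}$ is of the order of $H^{-2}+n^{-1}\log n$ or smaller. That would require cancelling the oracle's own second-order terms, as the differentiated transfer of \citet{Song2026} does in the ordered case. Second, the loss is standardized. Without this normalization, the minimax risk is controlled by the hardest parameter values and is insensitive to the menu elsewhere. Third, when the optimal allocation has several support points, Theorem~\ref{thm:spectral} still gives the risk, but the potential couples distant parts of the menu. We have not found the optimal constant above the threshold in that case.

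In the plane with a fixed metric, the hexagonal lattice is optimal both for covering and for quantization. We do not know whether it solves the isotropic cell problem at intermediate values of $\beta$, as equal spacing does on the line.

\appendix

\section{The tracking estimator}
\label{app:tracking}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
\emph{One batch.} Fix $t\in\Theta_{\rho_0}$ and an allocation $\xi$ with $D(t,\xi)\le1/4$. Observe $m$ independent pairs $(A,Y)$ with $A\sim\xi$. Define
\[
 \zeta=M(t,\xi)^{-1}\nabla\log p_{t,A}(Y),\qquad
 \mu(\theta)=\E_\theta\zeta,\qquad\Omega(\theta)=\operatorname{Cov}_\theta\zeta .
\]
By Assumption~\ref{ass:reg}, $\mu$ and $\Omega$ have uniformly bounded derivatives up to order three, and $\E_\theta|\zeta|^6\le C$. Also $\mu(t)=0$ and $\nabla\mu(t)=\Id$. The inverse function theorem gives an inverse of $\mu$ on a ball of fixed radius about zero. With a fixed smooth cutoff $\chi$ supported in that ball, put $\iota(x)=t+\chi(x)\{\mu^{-1}(x)-t\}$. The map $\iota$ takes values near $t$ and has three bounded derivatives on $\R^d$. There is a uniform $\eps_0>0$ such that $\iota\{\mu(\theta)\}=\theta$ and $D(\theta,\xi)\le1$ whenever $|\theta-t|\le3\eps_0$. This is the value of $\eps_0$ that defines $V_0$.

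Let $\omega(x)=\frac12\sum_{i,j}\partial_i\partial_j\iota(x)\,\Omega_{ij}\{\iota(x)\}$, which is bounded and Lipschitz. With $\bar\zeta$ the batch mean, set
\[
 \widehat t=\iota(\bar\zeta)-\omega(\bar\zeta)/m .
\]
Let $|\theta-t|\le2\eps_0$ and $z=\bar\zeta-\mu(\theta)$. Taylor's theorem at $\mu(\theta)$ gives
\[
 \widehat t-\theta=(\nabla\iota)z+\tfrac12\sum_{i,j}\partial_i\partial_j\iota\,(z_iz_j-\Omega_{ij}/m)
 +O(|z|^3+|z|/m).
\]
The first two terms have mean zero, and the last has $L^2$ norm $O(m^{-3/2})$. The third and fourth moments of the coordinates of $z$ are $O(m^{-2})$. Hence $\widehat t-\theta$ has mean $O(m^{-3/2})$ and second moment matrix $m^{-1}(\nabla\mu)^{-1}\Omega(\nabla\mu)^{-\T}+O(m^{-2})$.

The matrix $(\nabla\mu)^{-1}\Omega(\nabla\mu)^{-\T}-M(\theta,\xi)^{-1}$ is positive semidefinite by the Cram\'er--Rao inequality, and it vanishes at $\theta=t$. Its gradient therefore vanishes there too, and the matrix is $O(|\theta-t|^2)$. Since also $|\widehat t-\theta|\le C(|z|+1/m)$, we obtain
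\begin{equation}
\begin{gathered}
 |\E(\widehat t-\theta)|\le Cm^{-3/2},\qquad\E|\widehat t-\theta|^4\le Cm^{-2},\\
 |m\E(\widehat t-\theta)(\widehat t-\theta)^\T-M(\theta,\xi)^{-1}|\le C(|\theta-t|^2+m^{-1}).
\end{gathered}
\label{eq:batch}
\end{equation}

\emph{The pilot.} One round uses each action of $V_0$ once. The law of a round is Lipschitz in $\theta$ in total variation, and parameters at distance at least $\eps_0$ give laws at distance at least $c$. Apply the minimum distance estimator over a fixed fine net of $\Theta_{\rho_0}$. Its total variation error is at most three times the error of the net plus twice the largest empirical deviation over finitely many sets \citep[Chapter~6]{DevroyeLugosi2001}. Project the estimate onto $\Theta_\rho$ and call the result $\bar\theta$. By Hoeffding's inequality, $O(\log n)$ observations ensure $|\bar\theta-\theta|\le\eps_0$ with probability at least $1-n^{-2}$. This is the event in the lemma, and we condition on it.

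\emph{Doubling batches.} Split the remaining $n_1=n-O(\log n)$ observations into $O(\log n)$ batches of sizes $m_j\asymp2^j$. Start with $t_1=\bar\theta$. In batch $j$, use a measurably chosen allocation $\xi_j$ on $V$ that attains $U_V(t_j)$, and compute $\widehat t_j$ as above with $t=t_j$. Let $t_{j+1}$ be the projection of $\widehat t_j$ onto the convex set $\{t\in\Theta_\rho:|t-\bar\theta|\le\eps_0\}$, which contains $\theta$. Then \eqref{eq:batch} holds conditionally on the past in every batch, and $\E'|t_j-\theta|^2\le C/m_j$. Set
\[
 \widetilde\theta=n_1^{-1}\sum_jm_j\widehat t_j,\qquad x_j=m_j(\widehat t_j-\theta).
\]

The conditional mean of $x_j$ is $O(m_j^{-1/2})$, which is summable. Minkowski's inequality gives $\|\sum_{i\le j}x_i\|_4\le C\sqrt{m_j}$. These facts prove the first two bounds in \eqref{eq:track1}. They also show that each cross moment $\E'(x_j\sum_{i<j}x_i^\T)$ is $O(1)$. By \eqref{eq:batch}, $\E'x_jx_j^\T=m_j\E'M(\theta,\xi_j)^{-1}+O(1)$. Therefore
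\begin{equation}
 n\E'ee^\T=\sum_j\frac{m_j}{n_1}\E'M(\theta,\xi_j)^{-1}+O(n^{-1}\log n).
 \label{eq:sum}
\end{equation}
Lemma~\ref{lem:design}(3), applied twice, gives
\[
 \sqrt{D(\theta,\xi_j)}\le\sqrt{U_V(\theta)}+C|t_j-\theta| .
\]
With weights $m_j/n_1$, the average of $\E'|t_j-\theta|$ is $O(n^{-1/2})$, and the average of $\E'|t_j-\theta|^2$ is $O(n^{-1}\log n)$. Lemma~\ref{lem:design}(2) and \eqref{eq:sum} now give the last bound in \eqref{eq:track1}. Taking the trace of \eqref{eq:sum} against $W$ gives \eqref{eq:track2}.
\end{proof}

\section{The cell problem}
\label{app:cell}

\begin{proof}[Proof of Lemma~\ref{lem:cell}]
\emph{Localization.} Let $\chi$ be smooth and compactly supported, with $\|\chi\|_2=1$, and put $\chi_w=\chi(\cdot-w)$. Since $\int\chi\nabla\chi=0$, we have, for every $y$ and every symmetric matrix $\Gamma$,
\begin{equation}
 \int|\nabla(f\chi_w)(y)|_\Gamma^2\dd w=|\nabla f(y)|_\Gamma^2+f(y)^2\int|\nabla\chi|_\Gamma^2 .
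 \label{eq:ims}
\end{equation}
This is the IMS localization formula \citep{Cycon1987}. Take $\chi$ supported in a ball of radius $L$, with $\|\nabla\chi\|_2^2\le C/L^2$. Bounding the energy of each $f\chi_w$ by $(\sup_xe_L)\|f\chi_w\|_2^2$ and integrating over $w$ proves (1).

\emph{Scaling and continuity.} Changes of variables show that
\begin{equation}
 \Lambda(tZ;G,J)=t^2\Lambda(Z;G,t^{-2}J),
 \label{eq:scale}
\end{equation}
and that $\Lambda(Z;G,sJ)$ is nonincreasing in $s\ge0$. Hence $\Lambda(tZ)\le t^2\Lambda(Z)$ for $t\le1$. This gives the inequality in (2).

Let $(G,J)$ range over a compact set, with $J=0$ allowed. A fixed test function shows that $\Lambda(Z;G,J)\le1$ bounds the covering radius of $Z$ by a constant. For sets of bounded covering radius, $e_L$ is uniformly Lipschitz in $(G,J)$ for each finite $L$. By (1), $\Lambda$ is equicontinuous in $(G,J)$ on such sets. This completes (2) and gives continuity of $\nu_\beta$ on $[0,\infty)$. Together with \eqref{eq:scale} for $t$ slightly above one, it also shows that
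\begin{equation}
 \Lambda(Z;G,\sqrt\beta J)\le1-\eps\ \text{ on }\cF
 \quad\Longrightarrow\quad\nu_\beta(\cF)\le(1-\eps')\dens Z,
 \label{eq:slack}
\end{equation}
where $\eps'>0$ depends only on $\eps>0$, $\beta$ and $\cF$.

A fine grid shows that $\nu_0<\infty$, and a volume bound shows that $\nu_\infty>0$. Averaging over $x$ and letting $\|\nabla f\|_2\to0$ shows that $\Lambda$ is at least the mean of $\Delta_G(\cdot,Z)$. Thus $\nu_\infty\le\nu_\beta\le\nu_0$, and $\nu_\beta$ is nonincreasing in $\beta$.

Let $0<\beta<\beta'<\infty$ and $t=(\beta/\beta')^{1/4}$. If $Z$ is feasible for $\beta'$, then $\Lambda(tZ;G,\sqrt\beta J)\le t^2<1$ by \eqref{eq:scale}. By \eqref{eq:slack}, $\nu_\beta<t^{-r}\nu_{\beta'}$. This is the first claim of (4).

\emph{Averages along segments.} Suppose that $\Delta_G(\cdot,Z)\le K$, and that its average over every segment of length $l$ is at most $\mu$. We claim that, for $0\le s\le1$,
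\begin{equation}
 \Lambda(Z;G,J)\le(1-s)K+s\mu+(sKl/\|J\|)^2 .
 \label{eq:segments}
\end{equation}
Choose a unit vector $v$ with $|Jv|=\|J\|$, and restrict to a line parallel to $v$. On each interval of length $l/\|J\|$, the potential $h$ has mean at most $\mu$. Subtracting this mean and integrating by parts gives
\[
 \int hf^2\le\mu\int f^2+\frac{2Kl}{\|J\|}\int|ff'| .
\]
Use this bound for $sh$, use $h\le K$ for $(1-s)h$, and absorb $\int|ff'|$ into $\int f'^2$. Summing over intervals and integrating over lines proves \eqref{eq:segments}.

\emph{Continuity at infinity.} Fix $\eps>0$, and let $Z_0$ be feasible for $\nu_\infty$. Let $R$ bound the distance from any point to its $G$-nearest points in $Z_0$, for all $G$ occurring in $\cF$. Divide $[0,mb)^r$ into $m^r$ cubes $Q$ of side $b$, where $m\ge3$. Draw independent shifts $w_Q$, uniform on a period cell of $Z_0$. For each $Q$, keep the points of $Z_0+w_Q$ within distance $R$ of $Q$. Extend the union periodically to a set $Z$. For a fixed large $b$, we have $\dens Z\le(1+\eps)\dens Z_0$ for all shifts.

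On $Q$ we have $\Delta_G(x,Z)\le\Delta_G(x-w_Q,Z_0)$. The right side is bounded and has expectation at most one. A segment of length $l=mb/2$ meets at most one periodic copy of each cube. The average of $\Delta_G(\cdot,Z)$ over it is therefore at most a sum of independent variables with total mean at most one. Their squared ranges sum to $O(1/m)$. By Hoeffding's inequality, the average exceeds $1+\eps$ with probability at most $e^{-c'm}$, where $c'>0$ does not depend on $m$.

The average is Lipschitz in the endpoints and in $G$, uniformly in $m$. A union bound over a net of $O(m^{2r})$ segments and metrics shows that, for large $m$, some choice of shifts makes all these averages at most $1+2\eps$. By \eqref{eq:segments} with $s=1$, we then have $\Lambda(Z;G,\sqrt\beta J)\le1+3\eps$ on $\cF$ for large $\beta$. Part (2) gives
\[
 \limsup_{\beta\to\infty}\nu_\beta\le(1+3\eps)^{r/2}(1+\eps)\dens Z_0 .
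\]
This completes (3).

\emph{Strict improvement on covering.} Let $Z$ be feasible for $\nu_0$. Choose $R$ such that $|z|_G\le1$ implies $|z|\le R$ on $\cF$. Pass to a period lattice with no nonzero vector shorter than $10(R+1)$. Among the feasible sets with this period lattice, choose one with the fewest points per cell, and call it $Z$ again.

A ball of radius $2R+1$ can be covered, in all the metrics of $\cF$ at once, by a grid with a fixed number $n_*$ of points. No ball of radius $R+1$ contains more than $n_*$ points of $Z$. Otherwise we could replace those points periodically by the grid and reduce the count.

On a unit segment, $\Delta_G(\cdot,Z)\le1$ is therefore the minimum of at most $n_*$ parabolas with a common leading coefficient. This coefficient is at least some $c>0$ depending only on $\cF$. Each parabola is minimal on an interval, and one of these intervals has length at least $1/n_*$. The integral of $1-\Delta_G$ over that interval is at least $c/(6n_*^3)$. Thus \eqref{eq:segments} applies with $K=l=1$ and $\mu=1-c/(6n_*^3)$. For fixed $0<\beta<\infty$, a small $s$ gives $\Lambda(Z;G,\sqrt\beta J)\le1-\eps$ on $\cF$, with $\eps>0$ independent of $Z$. By \eqref{eq:slack}, $\nu_\beta<\nu_0$. The case $\beta=\infty$ follows by monotonicity.
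\end{proof}

\begin{thebibliography}{99}

\bibitem[Bickel(1981)]{Bickel1981}
Bickel, P.~J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. \emph{Ann. Statist.} \textbf{9} 1301--1309.

\bibitem[Blackwell(1953)]{Blackwell1953}
Blackwell, D. (1953). Equivalent comparisons of experiments. \emph{Ann. Math. Statist.} \textbf{24} 265--272.

\bibitem[Bouchitt\'e, Jimenez and Rajesh(2002)]{Bouchitte2002}
Bouchitt\'e, G., Jimenez, C. and Rajesh, M. (2002). Asymptotique d'un probl\`eme de positionnement optimal. \emph{C. R. Math. Acad. Sci. Paris} \textbf{335} 853--858.

\bibitem[Braess and Dette(2007)]{BraessDette2007}
Braess, D. and Dette, H. (2007). On the number of support points of maximin and Bayesian optimal designs. \emph{Ann. Statist.} \textbf{35} 772--792.

\bibitem[Buttazzo, Santambrogio and Varchon(2006)]{Buttazzo2006}
Buttazzo, G., Santambrogio, F. and Varchon, N. (2006). Asymptotics of an optimal compliance-location problem. \emph{ESAIM Control Optim. Calc. Var.} \textbf{12} 752--769.

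\bibitem[Chang and Ying(2009)]{ChangYing2009}
Chang, H.-H. and Ying, Z. (2009). Nonlinear sequential designs for logistic item response theory models with applications to computerized adaptive tests. \emph{Ann. Statist.} \textbf{37} 1466--1488.

\bibitem[Chaudhuri and Mykland(1993)]{ChaudhuriMykland1993}
Chaudhuri, P. and Mykland, P.~A. (1993). Nonlinear experiments: Optimal design and inference based on likelihood. \emph{J. Amer. Statist. Assoc.} \textbf{88} 538--546.

\bibitem[Chernoff(1953)]{Chernoff1953}
Chernoff, H. (1953). Locally optimal designs for estimating parameters. \emph{Ann. Math. Statist.} \textbf{24} 586--602.

\bibitem[Cycon et al.(1987)]{Cycon1987}
Cycon, H.~L., Froese, R.~G., Kirsch, W. and Simon, B. (1987). \emph{Schr\"odinger Operators}. Springer, Berlin.

\bibitem[Devroye and Lugosi(2001)]{DevroyeLugosi2001}
Devroye, L. and Lugosi, G. (2001). \emph{Combinatorial Methods in Density Estimation}. Springer, New York.

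\bibitem[Fejes T\'oth(1972)]{FejesToth1972}
Fejes T\'oth, L. (1972). \emph{Lagerungen in der Ebene, auf der Kugel und im Raum}, 2nd ed. Springer, Berlin.

\bibitem[Gilbarg and Trudinger(2001)]{GilbargTrudinger2001}
Gilbarg, D. and Trudinger, N.~S. (2001). \emph{Elliptic Partial Differential Equations of Second Order}. Springer, Berlin.

\bibitem[Gill and Levit(1995)]{GillLevit1995}
Gill, R.~D. and Levit, B.~Y. (1995). Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound. \emph{Bernoulli} \textbf{1} 59--79.

\bibitem[Gill and Massar(2000)]{GillMassar2000}
Gill, R.~D. and Massar, S. (2000). State estimation for large ensembles. \emph{Phys. Rev. A} \textbf{61} 042312.

\bibitem[Graf and Luschgy(2000)]{GrafLuschgy2000}
Graf, S. and Luschgy, H. (2000). \emph{Foundations of Quantization for Probability Distributions}. Lecture Notes in Math. \textbf{1730}. Springer, Berlin.

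\bibitem[Gruber(1998)]{Gruber1998}
Gruber, P.~M. (1998). Asymptotic estimates for best and stepwise approximation of convex bodies IV. \emph{Forum Math.} \textbf{10} 665--686.

\bibitem[Kershner(1939)]{Kershner1939}
Kershner, R. (1939). The number of circles covering a set. \emph{Amer. J. Math.} \textbf{61} 665--671.

\bibitem[Kim, Ahn and Min(2025)]{KimAhnMin2025}
Kim, S., Ahn, D. and Min, S. (2025). On the optimality of tracking Fisher information in adaptive testing with stochastic binary responses. arXiv:2510.07862.

\bibitem[Lai and Robbins(1979)]{LaiRobbins1979}
Lai, T.~L. and Robbins, H. (1979). Adaptive design and stochastic approximation. \emph{Ann. Statist.} \textbf{7} 1196--1221.

\bibitem[Levit(1981)]{Levit1981}
Levit, B.~Y. (1981). On asymptotic minimax estimates of the second order. \emph{Theory Probab. Appl.} \textbf{25} 552--568.

\bibitem[Levit(1983)]{Levit1983}
Levit, B.~Y. (1983). Minimax estimation and positive solutions of elliptic equations. \emph{Theory Probab. Appl.} \textbf{27} 563--586.

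\bibitem[Li and Zhao(2025)]{LiZhao2025}
Li, X. and Zhao, H. (2025). Globally-optimal greedy active sequential estimation. \emph{IEEE Trans. Inform. Theory} \textbf{71} 3871--3924.

\bibitem[Pukelsheim(2006)]{Pukelsheim2006}
Pukelsheim, F. (2006). \emph{Optimal Design of Experiments}. SIAM, Philadelphia.

\bibitem[Song(2026)]{Song2026}
Song, X. (2026). Pre-disclosure experiment menus: Oracle-relative risk and joint sample--menu asymptotics. arXiv:2608.22905.

\bibitem[Sudijono, Dobriban and Tchetgen Tchetgen(2026)]{Sudijono2026}
Sudijono, T., Dobriban, E. and Tchetgen Tchetgen, E. (2026). Sharp minimax theory for randomized experiments. arXiv:2608.13822.

\bibitem[Tsang(2020)]{Tsang2020}
Tsang, M. (2020). Physics-inspired forms of the Bayesian Cram\'er--Rao bound. \emph{Phys. Rev. A} \textbf{102} 062217.

\bibitem[Zador(1982)]{Zador1982}
Zador, P.~L. (1982). Asymptotic quantization error of continuous signals and the quantization dimension. \emph{IEEE Trans. Inform. Theory} \textbf{28} 139--149.

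\end{thebibliography}

\end{document}
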